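# Square-Root Regret in Reward-Mixing MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a reward-mixing Markov decision process (RM-MDP), one of $M$ reward models is selected at the start of each episode and kept hidden. Known algorithms that need no separation between the models explore first and commit afterwards, which gives regret of order $K^{2/3}$ over $K$ episodes. We obtain regret $\tilde O(\sqrt K)$ against the best history-dependent policy. For every fixed $M$, the leading factor is polynomial in the problem size and in the inverse of the smallest mixing weight. The dynamics and reward models are unknown and arbitrary. The mixing weights may change adversarially between episodes, and need to be bounded below only during the first $O(\sqrt K)$ episodes. The proof shows that an RM-MDP is approximately a linear bandit whose features can be learned at a fast rate: $n$ exploratory episodes estimate reward correlations to accuracy $n^{-1/2}$, yet yield features with error $\tilde O(1/n)$. We also show that recovering a mixture model, as earlier algorithms do, is NP-hard already for $M=3$.

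## 1 Introduction

A system that serves users of several hidden types must infer each user's type from feedback while it acts. Reward-mixing MDPs model this situation. The state is observed and the dynamics are common to all users, but the rewards depend on a hidden context that stays fixed during the episode. A good policy therefore depends on the rewards seen so far.

Kwon, Efroni, Caramanis and Mannor [1] showed that with two equally likely contexts, a near-optimal policy can be learned in polynomial time under arbitrary dynamics. Their method estimates reward correlations by pure exploration and fits a model to them. They asked whether an online algorithm can minimize regret. They also identified the fitting step as the main obstacle to handling more contexts. Later work established sample-complexity bounds for every fixed $M$ [2, 3], but did not settle either question.

Regret is difficult because correlation estimates are unbiased only when the policy ignores the rewards. Under a near-optimal policy, the states visited depend on the context, so the rewards observed there are a biased sample. An episode that ignores the rewards can cost constant regret. We can afford about $\sqrt K$ such episodes, and they determine the correlations only to accuracy $K^{-1/4}$. In two neighboring models a similar conflict forces regret $K^{2/3}$, although both are learnable with polynomially many samples [7, 8].

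**Main Results and Contributions.** Let $N=HSAZ$ be the product of the horizon and the numbers of states, actions and reward values. Let $w$ be a lower bound on the mixing weights, which the agent does not need to know.

1. We give an algorithm with regret $\tilde O(N^{O(M^2)}w^{-4}\sqrt K)$ (Theorem 3.1). For equal weights, the setting of [1], this is a worst-case bound over all instances. It also holds when an oblivious adversary varies the weights. To our knowledge, no $\sqrt K$ bound with a polynomial leading factor has been published for general RM-MDPs.
2. The algorithm rests on a structural result (Theorem 3.2). From correlations known to accuracy $n^{-1/2}$, we compute features in which the value of every policy, in each individual context, is linear up to error $\tilde O(1/n)$. This holds even when the contexts are not identifiable.
3. For three equally likely contexts, it is NP-hard to find an accurate RM-MDP model, even if the output may use any number of contexts (Theorem 3.4). So, unless NP = RP, the efficient model recovery of [1] cannot be extended beyond $M=2$. Our features, in contrast, are determined by a rule computed in polynomial time for every fixed $M$.

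The regret bound deteriorates as $w\to0$, and the online phase of our algorithm takes exponential time. Section 5 discusses both limitations.

**Related Work.** The closest work is [2]. It learns an $\epsilon$-optimal policy from $N^{O(M)}/\epsilon^2$ episodes for arbitrary fixed weights, which gives regret $K^{2/3}$ by exploring and then committing. It leaves the complexity of model recovery open. The algorithm of [3] allows context-dependent transitions and also uses dedicated exploration policies. Other guarantees for latent MDPs assume that contexts are revealed in hindsight [4, 5] or are separated [4, 6]. Regret $\sqrt K$ is known for POMDPs in which a single observation is informative about the hidden state [9], a condition RM-MDPs need not satisfy. For adversarial MDPs it is known against Markov policies [10].

We borrow several ideas. Eliminating mixture components one at a time underlies the moment arguments of Chen and Moitra [11] and of [2]. Our exploration phase follows the pattern of reward-free exploration [12, 1]. The online phase is exponential weights for linear bandits [13] with the bonus of [14]; a related method handles estimated features in [15]. The hardness proof uses the textbook reduction from not-all-equal satisfiability to coloring, in the spirit of hardness results for matrix completion [18] and correlation polytopes [19]. The new ingredients are the elimination rule, the game that computes it, and its fast rate.

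## 2 Problem Setup

**Definition 1 (RM-MDP).** An RM-MDP has $S$ states, $A$ actions, horizon $H$, and a set $\mathcal Z\subset[0,1]$ of $Z\ge2$ reward values. Write $x=(t,s,a)$ for a time, state and action. There is one transition kernel $T(\cdot|x)$ and there are $M$ reward models $R_m(\cdot|x)$. The initial distribution is written $T(\cdot|x_0)$, for a dummy $x_0$ at time $0$.

In episode $k$, a hidden context $m$ is drawn independently from mixing weights $w^k$. At time $t$, the reward is drawn from $R_m(\cdot|x_t)$ and, independently, the next state from $T(\cdot|x_t)$. The sequence $w^1,\dots,w^K$ is arbitrary but fixed in advance.

The model of [1] is the time-homogeneous case with $M=2$, binary rewards and $w^k=(1/2,1/2)$. Our agent knows only $M,S,A,\mathcal Z,H$ and $K$. Let $V^\pi_{m,T'}$ be the expected total reward of a history-dependent policy $\pi$ in context $m$ under kernel $T'$. We drop $T'$ when it equals $T$.

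**Definition 2 (Regret).** If the agent plays $\pi_k$ in episode $k$, then
$$\mathrm{Reg}(K)=\max_\pi\sum_{k,m}w^k_mV_m^\pi-\mathbb E\sum_{k,m}w^k_mV_m^{\pi_k}.$$

### 2.1 Notation

We set
$$N=HSAZ,\qquad D=M(M+4),\qquad \iota=20D\log(NK).$$
For distributions $p,q$, let $h^2(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$. We use the standard bounds $\mathrm{TV}\le h$, $h^2\le\|p-q\|_1$ and $h^2\le\mathrm{KL}$.

A *route* is a sequence $\mathbf x=(x_1,\dots,x_j)$ with strictly increasing times. A *chain* $\mathbf y$ is a route whose elements carry reward labels, $y_i=(x_i,z_i)$. The empty chain is allowed. There are at most $N^D$ chains of length $D$, and the number $d$ of shorter chains is also at most $N^D$. For $y=(x,z)$ we write $p_m(y)=R_m(z|x)$.

A trajectory $\tau=(\tau_1,\dots,\tau_H)$, with $\tau_t=(x_t,r_t)$, has probability $\omega^\pi_{T'}(\tau)\prod_tp_m(\tau_t)$. Here $\omega^\pi_{T'}$ collects the action and transition probabilities. The normalized return is $U(\tau)=\frac1H\sum_tr_t$.

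A policy is *reward-blind* if it uses only states, actions and private randomness. Let $\rho_{T'}(\mathbf x)$ be the largest probability with which a reward-blind policy visits all of $\mathbf x$ under $T'$. For a chain, $\rho_{T'}(\mathbf y)$ refers to its route.

## 3 Algorithms

> **Algorithm 1: Online learning in RM-MDPs**
> 1. Run pure exploration (Algorithm 2) with $n=\lceil\sqrt K\rceil$.
> 2. Compute an elimination rule (Algorithm 3).
> 3. Run exponential weights on the resulting features (Algorithm 4).

We assume $\sqrt K\ge4N^D$, since otherwise our regret bound is trivial. If any step is infeasible, the agent plays a fixed reward-blind policy from then on.

To see the idea, suppose we had estimates $\hat p_1,\dots,\hat p_M$ of the reward models with error $\zeta$. For any $y_1,\dots,y_M$, the product $\prod_{i=1}^M(p_m(y_i)-\hat p_i(y_i))$ would be at most $\zeta$ in absolute value for every $m$, because of its $m$-th factor. A product of several such blocks would be much smaller. Expanding the trajectory probability in these residuals, we could then discard all terms above a constant degree. The rest is linear in polynomially many unknowns.

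Such estimates do not exist in general, because the contexts are not identifiable. We show that it suffices to make the blocks *uncorrelated* with one another, which can be tested from data.

**Overview of our approach.** Section 3.1 collects samples of correlations. Section 3.2 chooses the reference values that define the residuals. Section 3.3 turns them into features for a bandit algorithm.

### 3.1 Pure Exploration of Higher-Order Correlations

Let $n_k(x)$ be the number of transitions observed from $x$ before episode $k$, and let $\hat T_k$ be the empirical kernel. The confidence set $\mathcal T_k$ consists of all kernels $T'$ such that
$$h^2\big(T'(\cdot|x),\hat T_j(\cdot|x)\big)\le\frac{4S\iota}{n_j(x)}\quad\text{for all }j\le k\text{ and all }x\text{ with }n_j(x)\ge1.$$
These sets decrease with $k$. We maintain them throughout all $K$ episodes.

> **Algorithm 2: Pure exploration**
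>
> For each route $\mathbf x$ of length $D$, repeat $n$ times:
> 1. In the current episode $k$, choose $T_k\in\mathcal T_k$ and a reward-blind $\pi_k$ that jointly maximize the probability of visiting $\mathbf x$.
> 2. Play $\pi_k$. If the episode visits $\mathbf x$, store the $D$ rewards received there.

This takes $K_0\le nN^D$ episodes, and none if $H<D$. Let $n(\mathbf x)$ be the number of samples stored for $\mathbf x$, and put $b(\mathbf x)=\sqrt{\iota/(n(\mathbf x)+1)}$.

### 3.2 Recovery of an Elimination Rule

**Definition 3 (Elimination rule).** A rule assigns a number $c(\mathbf y)\ge0$ to each chain of length $1,\dots,D$. We require $\sum_zc(\mathbf y,(x,z))\le1$ whenever $|\mathbf y|<D$ and $x$ is later than $\mathbf y$. The *residual* of context $m$ on a chain is
$$g_m(\mathbf y)=\prod_{i=1}^{|\mathbf y|}\big(p_m(y_i)-c(y_1,\dots,y_i)\big)\in[-1,1].$$

The reference value for $y_i$ may depend on the earlier elements of the chain. A rule therefore need not agree with any single mixture model, and this freedom makes it easy to compute.

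We find a rule by solving a game in which an opponent names the elements of a chain and we answer with reference values. A *position* of length $j\le D$ is a chain of length $j$ together with numbers $c_1,\dots,c_j\in\{0,\frac1K,\dots,1\}$.

Split $\{1,\dots,D\}$ into consecutive blocks $B_1,\dots,B_{M+4}$ of size $M$. For a position of length $D$ and $j\ne j'$, let $\hat\mu_{jj'}$ be the average of
$$\prod_{i\in B_j\cup B_{j'}}\big(\mathbf 1\{\text{the reward at }x_i\text{ is }z_i\}-c_i\big)\tag{1}$$
over the samples stored for its route $\mathbf x$. Set $\hat\mu_{jj'}=0$ if there are no samples.

> **Algorithm 3: Elimination rule from correlations**
> 1. Call a position of length $D$ *good* if $|\hat\mu_{jj'}|\le2b(\mathbf x)$ for all $j\ne j'$.
> 2. Working backwards, call a shorter position *good* if, for every later $x$, there are grid values $(c_z)_{z\in\mathcal Z}$ with $\sum_zc_z\le1$ such that each extension by $((x,z),c_z)$ is good.
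> 3. Starting from the empty position, follow these choices to define $c$.

In step 2 it suffices to try the smallest good value for each $z$. The running time is therefore $(NK)^{O(D)}$.

### 3.3 Online Learning in the Linear Representation

Let $I(\mathbf y)$ be the set of times in a chain, and let $\mathbf y_{<t}$ be its part before time $t$. For $|\mathbf y|<D$, define
$$\chi_{\mathbf y}(\tau)=\mathbf 1\{\tau\text{ contains }\mathbf y\}\prod_{t\notin I(\mathbf y)}c(\mathbf y_{<t},\tau_t),\qquad
\phi^{T'}_{\mathbf y}(\pi)=\sum_\tau\omega^\pi_{T'}(\tau)\,\chi_{\mathbf y}(\tau)\,U(\tau).\tag{2}$$
The vector $\phi^{T'}(\pi)\in\mathbb R^d$ is known to the agent. The unknown parameter of context $m$ is $\theta_m=(g_m(\mathbf y))_{|\mathbf y|<D}$.

To obtain finitely many arms, let $\mathcal E$ be the set of all models (a kernel, $M$ reward models and one weight vector) whose probabilities are multiples of $1/(2MNK)$. Then $\log|\mathcal E|\le3MN^2\iota$. Each $e\in\mathcal E$ has a kernel $T_e$, an optimal policy $\pi_e$, and a feature vector $\phi_e=\phi^{T_e}(\pi_e)$.

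We use the Kiefer–Wolfowitz theorem [16]. It states that every finite subset of $\mathbb R^d$ carries a distribution, called an optimal design, whose second-moment matrix $\Sigma$ has the whole set in its range and satisfies $\phi^\top\Sigma^+\phi\le d$ for every $\phi$ in the set.

> **Algorithm 4: Online phase**
>
> Set $\lambda=K^{-1/2}$ and $\gamma=2d\lambda\le1/2$. For $k=K_0+1,\dots,K$:
> 1. Let $\mathcal E_k=\{e:T_e\in\mathcal T_k\}$, and let $\nu_k$ be an optimal design for its features.
> 2. On $\mathcal E_k$, set $q_k(e)\propto\exp\big(\lambda\sum_{K_0<j<k}G_j(e)\big)$ and $\bar q_k=(1-\gamma)q_k+\gamma\nu_k$.
> 3. Draw $e_k\sim\bar q_k$, play $\pi_{e_k}$, and observe the normalized return $U_k$.
> 4. With $\Sigma_k=\sum_e\bar q_k(e)\phi_e\phi_e^\top$, set $G_k(e)=\phi_e^\top\Sigma_k^+\phi_{e_k}U_k+\lambda\,\phi_e^\top\Sigma_k^+\phi_e$.

### 3.4 Main Theoretical Results

**Upper Bound.** For the first two theorems, suppose that $w_m^k\ge w>0$ for all $m$ and all $k\le K_0$. Later weights are unrestricted. Put
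$$\kappa=2000\,M^2N^{D+2}\iota^4/w^2.$$

**Theorem 3.1.** *On every RM-MDP, Algorithm 1 satisfies*
$$\mathrm{Reg}(K)\le4H\kappa^2\sqrt K=N^{O(M^2)}\,w^{-4}\,\sqrt K\,\log^8(NK).$$

**Theorem 3.2 (Fast linearization).** *Run Algorithm 2 with any $n\ge1$ such that $nN^D\le K$. With probability at least $1-3/K$, we have $T\in\mathcal T_{K_0+1}$, Algorithm 3 returns a rule, and*
$$\Big|\tfrac1HV^\pi_{m,T'}-\langle\phi^{T'}(\pi),\theta_m\rangle\Big|\le\frac\kappa n$$
*for every context $m$, every history-dependent policy $\pi$ and every $T'\in\mathcal T_{K_0+1}$.*

**Lower Bound.** The rate $\sqrt K$ is optimal, and the exponent of $N$ must grow with $M$ even for equal weights. The following is a simple variant of the constructions in [1, 2].

**Proposition 3.3.** *Let $H,A\ge2$, $S=1$, $M=2^{H-1}$ and $K\ge A^H$. Every algorithm has regret at least $\sqrt{A^HK}/128$ on some RM-MDP with binary rewards and equal weights.*

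**Computational Complexity.** Algorithm 3 runs in polynomial time for fixed $M$. Fitting a mixture model is much harder.

**Theorem 3.4.** *There is a constant $\epsilon_0>0$ such that, unless NP = RP, no randomized polynomial-time algorithm solves the following problem with probability $2/3$. The algorithm interacts with an RM-MDP that has three equally likely contexts, horizon three, binary rewards and known deterministic transitions. It must output an RM-MDP with the same transitions and any number of contexts, whose trajectory law is within total variation $\epsilon_0$ of the true one under every policy.*

## 4 Analysis Overview

Theorem 3.2 follows from three lemmas. The first is deterministic and is proved in Appendix A.

**Lemma 4.1 (Expansion).** *For every rule, kernel $T'$, context $m$ and policy $\pi$,*
$$\Big|\tfrac1HV^\pi_{m,T'}-\langle\phi^{T'}(\pi),\theta_m\rangle\Big|\le\sum_{|\mathbf y|=D}\rho_{T'}(\mathbf y)\,|g_m(\mathbf y)|.$$

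The second says that each route is sampled in proportion to how easily it can be reached. Let $\Lambda=18N^2\iota^2$. The proof is in Appendix B.

**Lemma 4.2 (Coverage).** *With probability at least $1-2/K$, we have $T\in\mathcal T_{K_0+1}$, and all routes $\mathbf x$ of length $D$ and all $T'\in\mathcal T_{K_0+1}$ satisfy*
$$\rho_{T'}(\mathbf x)\le12\Lambda\iota\,\frac{n(\mathbf x)+1}{n}.$$

The third gives the fast rate.

**Lemma 4.3 (Small residuals).** *With probability at least $1-1/K$, Algorithm 3 returns a rule, and every chain $\mathbf y$ of length $D$, with route $\mathbf x$, satisfies*
$$\max_m|g_m(\mathbf y)|\le\frac{9M^2\iota}{w^2\,(n(\mathbf x)+1)}.$$

*Proof of Theorem 3.2.* Substitute Lemmas 4.2 and 4.3 into Lemma 4.1. The factors $n(\mathbf x)+1$ cancel, so the error is at most $108N^DM^2\Lambda\iota^2/(w^2n)\le\kappa/n$. ∎

This cancellation is why no reachability assumption is needed. With $n=\lceil\sqrt K\rceil$, the remaining problem is a linear bandit with misspecification $\tilde O(K^{-1/2})$. Appendix C deduces Theorem 3.1.

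### 4.1 Proof of Lemma 4.3

We want to show that a block of residuals has a small second moment. That moment cannot be observed, since each reward is drawn only once per episode. Correlations between different blocks can be observed, and in dimension $M$ they carry enough information.

**Concentration.** The policies of Algorithm 2 are reward-blind and are chosen from transition data alone. Condition on all states and actions in the first $K_0$ episodes. The contexts remain independent with laws $w^k$, and the rewards remain independent given the contexts.

For a route with $n(\mathbf x)\ge1$, let $w^{\mathbf x}$ be the average of $w^k$ over the episodes that supplied its samples. Then $w_m^{\mathbf x}\ge w$ for all $m$. For a position of length $D$ on this route, define vectors $u_j\in\mathbb R^M$ and their inner products by
$$u_j(m)=\prod_{i\in B_j}(p_m(y_i)-c_i),\qquad \mu_{jj'}=\sum_mw_m^{\mathbf x}\,u_j(m)\,u_{j'}(m).$$

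For $j\ne j'$, the factors in (1) refer to distinct times. Hence $\hat\mu_{jj'}$ is an average of independent variables in $[-1,1]$, and its mean is $\mu_{jj'}$. By Hoeffding's inequality, $|\hat\mu_{jj'}-\mu_{jj'}|\le b(\mathbf x)$ except with probability $2e^{-\iota/4}$. There are at most $(2NK)^D$ positions and $D^2$ pairs. All these inequalities therefore hold with probability at least $1-1/K$, and we assume that they do.

**A rule exists.** Consider the following way to play the game. At the $m$-th place of each block, answer $x$ with $c_z=\lfloor Kp_m(x,z)\rfloor/K$. These values sum to at most one.

Every $u_j(m)$ then has a factor of magnitude at most $1/K$. So $|\mu_{jj'}|\le K^{-2}\le b(\mathbf x)$, and $|\hat\mu_{jj'}|\le2b(\mathbf x)$. Routes without samples pass the test automatically. By backward induction, every position reached in this way is good, including the empty one.

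**Every returned rule has small residuals.** Fix a chain of length $D$ and the good position that the rule assigns to it. If $n(\mathbf x)=0$, the claim follows from $|g_m|\le1$. Otherwise $|\mu_{jj'}|\le3b(\mathbf x)$ for all $j\ne j'$.

Suppose $M+1$ of the blocks had $\mu_{jj}>3Mb(\mathbf x)$. Their Gram matrix would be strictly diagonally dominant, hence invertible. This is impossible for $M+1$ vectors in $\mathbb R^M$.

At least four of the $M+4$ blocks therefore satisfy $\mu_{jj}\le3Mb(\mathbf x)$. Each of them has $u_j(m)^2\le3Mb(\mathbf x)/w$ for every $m$. The other blocks are bounded by one, so
$$|g_m(\mathbf y)|=\prod_j|u_j(m)|\le\big(3Mb(\mathbf x)/w\big)^2.\qquad∎$$

## 5 Discussions and Future Work

For a fixed number of contexts with non-negligible weights, hidden rewards do not change the dependence of regret on $K$, up to logarithms. Three questions remain.

**Rare contexts.** Our bound is polynomial in $1/w$. A context of weight $K^{-1/3}$ can affect the regret while going undetected in $\sqrt K$ exploratory episodes. We do not know whether regret $\sqrt K$ is possible uniformly over all weights. The same difficulty arises when transitions depend on the context, since a common context can be rare at a given state.

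**Computation.** Algorithm 4 maintains exponentially many arms. Theorem 3.4 rules out one route to an efficient algorithm, but it does not show that policy learning is hard. Regret $\sqrt K$ in polynomial time remains open here.

**The exponent.** Our exponent is $O(M^2)$, whereas exponent $2M-1$ suffices for learning a near-optimal policy without regard to regret [2]. We have not determined whether the gap is necessary.

## Appendix A: Proof of Lemma 4.1

Fix $m$. For $|\mathbf y|=D$, define $\chi_{\mathbf y}$ as in (2), but use the factor $p_m(\tau_t)$ at all times after the end of $\mathbf y$. We claim that
$$\prod_{t=1}^Hp_m(\tau_t)=\sum_{|\mathbf y|\le D}g_m(\mathbf y)\,\chi_{\mathbf y}(\tau).\tag{3}$$

Expand the product from left to right, letting each term carry a chain that starts empty. If the chain $\mathbf y$ has length below $D$ at time $t$, write
$$p_m(\tau_t)=c(\mathbf y,\tau_t)+\big(p_m(\tau_t)-c(\mathbf y,\tau_t)\big).$$
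The first summand keeps the chain, and the second appends $\tau_t$ to it. Once the chain has length $D$, leave the remaining factors unexpanded. Each chain of length at most $D$ contained in $\tau$ arises exactly once, which proves (3).

Multiply (3) by $\omega^\pi_{T'}(\tau)U(\tau)$ and sum over $\tau$. The chains of length below $D$ contribute $\langle\phi^{T'}(\pi),\theta_m\rangle$. Since $0\le U\le1$ and $\chi_{\mathbf y}\ge0$, it remains to show that
$$\sum_\tau\omega^\pi_{T'}(\tau)\chi_{\mathbf y}(\tau)\le\rho_{T'}(\mathbf y).\tag{4}$$

At each time outside $I(\mathbf y)$, the factor in $\chi_{\mathbf y}$ is a sub-probability distribution over $r_t$ that depends only on $\mathbf y$ and $x_t$. Increase it to a probability distribution. Now run $\pi$ on invented rewards: give it the labels of $\mathbf y$ at the times in $I(\mathbf y)$, and samples from these distributions at the other times. The resulting policy is reward-blind. Its probability of visiting the route of $\mathbf y$ is at least the left side of (4). ∎

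## Appendix B: Proof of Lemma 4.2

### B.1 Transition estimates

Transitions are observed from at most $N$ points $x$, including $x_0$. The successive next states observed from a given $x$ can be generated in advance as an i.i.d. sequence, whatever the policies and contexts.

Apply the Chernoff bound in its KL form to each next state and each sample size up to $K$, and use $h^2\le\mathrm{KL}$. With probability at least $1-2N^2Ke^{-\iota}\ge1-1/K$,
$$h^2\big(\hat T_j(\cdot|x),T(\cdot|x)\big)\le\frac{S\iota}{n_j(x)}\quad\text{for all }j\text{ and }x\text{ with }n_j(x)\ge1.\tag{5}$$

Suppose (5) holds for all $j\le k$. The triangle inequality for $h$ gives two consequences.

- The set $\mathcal T_k$ contains $T$, and also every kernel whose rows are within $1/K$ of those of $T$ in $h^2$.
- Every $T'\in\mathcal T_k$ satisfies $h^2(T'(\cdot|x),T(\cdot|x))\le18S\iota/(n_k(x)+1)$ for all $x$.

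Let $\mathbb P^\pi_{k,T'}$ be the trajectory law under weights $w^k$, policy $\pi$ and kernel $T'$. For $t=0,\dots,H$, consider the hybrid that uses $T$ for transitions out of times below $t$ and $T'$ afterwards. Consecutive hybrids differ in one transition, before which both follow the true law. The triangle and Cauchy–Schwarz inequalities give
$$h^2(\mathbb P^\pi_{k,T},\mathbb P^\pi_{k,T'})\le H\sum_{t=0}^{H-1}\mathbb E^\pi_{k,T}\,h^2\big(T(\cdot|x_t),T'(\cdot|x_t)\big)\le\mathbb E^\pi_{k,T}\,\Gamma_k\tag{6}$$
for $T'\in\mathcal T_k$, where
$$\Gamma_k=18HS\iota\sum_{t=0}^{H-1}\frac1{n_k(x_t)+1}$$
is evaluated on the trajectory of episode $k$. Each $x$ is visited at most once per episode. Hence, on every run,
$$\sum_{k=1}^K\Gamma_k\le18HS\iota\cdot N(1+\log K)\le\Lambda.\tag{7}$$

### B.2 Coverage

Write $\mathbb E_k$ for expectation given the episodes before $k$. Fix a route $\mathbf x$. The sums below run over the $n$ episodes assigned to it. Let $J_k$ indicate that episode $k$ visits $\mathbf x$.

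The variables $X_k=(J_k+\Gamma_k)/(2\Lambda)$ lie in $[0,1]$. Since $e^{-u}\le1-u/2$ on $[0,1]$, the process $\exp\sum_k(\frac12\mathbb E_kX_k-X_k)$ is a supermartingale. Markov's inequality and (7) give
$$\sum_k\mathbb E_k(J_k+\Gamma_k)\le2\big(n(\mathbf x)+\Lambda\big)+4\Lambda\iota\tag{8}$$
except with probability $e^{-\iota}$. So (8) holds for all routes with probability at least $1-1/K$.

Assume (5) and (8), and let $T'\in\mathcal T_{K_0+1}\subseteq\mathcal T_k$. Any event $F$ satisfies $\sqrt{P'(F)}\le\sqrt{P(F)}+h(P,P')$. By the optimistic choice in Algorithm 2 and by (6),
$$\rho_{T'}(\mathbf x)\le\mathbb P^{\pi_k}_{k,T_k}(\text{visit }\mathbf x)\le2\,\mathbb E_k(J_k+\Gamma_k).$$
Summing over the $n$ episodes yields
$$n\,\rho_{T'}(\mathbf x)\le4n(\mathbf x)+4\Lambda+8\Lambda\iota\le12\Lambda\iota\,(n(\mathbf x)+1).\qquad∎$$

## Appendix C: Proof of Theorem 3.1

Put $\epsilon=\kappa/n$, $v_k(\pi)=\frac1H\sum_mw^k_mV_m^\pi$ and $\theta^k=\sum_mw_m^k\theta_m$.

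For $k>K_0$, let $\mathcal G_k$ be the event that (8) holds for all routes, the conclusion of Lemma 4.3 holds, and (5) holds for all $j\le k$. These events decrease with $k$. Each $\mathcal G_k$ is determined before episode $k$, has probability at least $1-3/K$, and implies the conclusion of Theorem 3.2. We write $\sum'$ for the sum over those $k>K_0$ for which $\mathcal G_k$ holds.

**The comparator.** Round the true kernel, the true reward models and the average weights $\frac1K\sum_kw^k$ to a model $e^*\in\mathcal E$. A distribution on $\ell$ points can be rounded with $\ell_1$ error at most $\ell/(2MNK)$. The rounding therefore changes every trajectory law by at most $1/K$ in total variation, and so does rounding the kernel alone. It follows that
$$\max_\pi\sum_kv_k(\pi)\le\sum_kv_k(\pi_{e^*})+2.$$
Charging one unit for each exploratory episode, and for each episode in which $\mathcal G_k$ fails, gives
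$$\frac{\mathrm{Reg}(K)}H\le K_0+5+\mathbb E{\sum}'\Big(v_k(\pi_{e^*})-\mathbb E_{e\sim\bar q_k}v_k(\pi_e)\Big).\tag{9}$$
By Appendix B.1, $e^*\in\mathcal E_k$ on $\mathcal G_k$.

**Misspecification.** Work on $\mathcal G_k$. Define
$$\xi_k(e)=v_k(\pi_e)-\langle\phi_e,\theta^k\rangle,\qquad \sigma_k^2=\mathbb E_{\bar q_k}\xi_k^2.$$
For $e\in\mathcal E_k$, Theorem 3.2 gives
$$|\xi_k(e)|\le\epsilon+\mathrm{TV}\big(\mathbb P^{\pi_e}_{k,T},\mathbb P^{\pi_e}_{k,T_e}\big).$$
In particular $|\xi_k(e^*)|\le\epsilon+1/K$. By (6), $\sigma_k^2\le2\epsilon^2+2\mathbb E_k\Gamma_k$. So (7) gives
$$\mathbb E{\sum}'\sigma_k^2\le2K\epsilon^2+2\Lambda.\tag{10}$$

**Bias.** Write $\|\phi\|_k^2=\phi^\top\Sigma_k^+\phi$. Every $\phi_e$ with $e\in\mathcal E_k$ lies in the range of $\Sigma_k$, and
$$\|\phi_e\|_k^2\le\frac d\gamma=\frac1{2\lambda},\qquad \mathbb E_{\bar q_k}\|\phi_e\|_k^2\le d,\qquad q_k\le2\bar q_k.\tag{11}$$
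Given the past and $e_k$, the mean of $U_k$ is $\langle\phi_{e_k},\theta^k\rangle+\xi_k(e_k)$. Therefore
$$\mathbb E_kG_k(e)=\langle\phi_e,\theta^k\rangle+\lambda\|\phi_e\|_k^2+\mathbb E_{e'\sim\bar q_k}\big[\phi_e^\top\Sigma_k^+\phi_{e'}\,\xi_k(e')\big].$$
By Cauchy–Schwarz, the last term has magnitude at most $\|\phi_e\|_k\sigma_k\le\lambda\|\phi_e\|_k^2+\sigma_k^2/(4\lambda)$. Consequently,
$$\mathbb E_kG_k(e^*)\ge v_k(\pi_{e^*})-\epsilon-\frac1K-\frac{\sigma_k^2}{4\lambda},$$
and
$$\begin{aligned}\mathbb E_k\mathbb E_{q_k}G_k&\le\mathbb E_{q_k}\langle\phi_e,\theta^k\rangle+4\lambda d+\frac{\sigma_k^2}{4\lambda}\\
&\le\mathbb E_{\bar q_k}v_k(\pi_e)+\gamma+2\sigma_k+4\lambda d+\frac{\sigma_k^2}{4\lambda}.\end{aligned}$$
Using $\gamma=2d\lambda$ and $2\sigma_k\le\lambda+\sigma_k^2/\lambda$, we obtain
$$v_k(\pi_{e^*})-\mathbb E_{\bar q_k}v_k(\pi_e)\le\mathbb E_k\big[G_k(e^*)-\mathbb E_{q_k}G_k\big]+7\lambda d+\frac{3\sigma_k^2}{2\lambda}+\epsilon+\frac1K.\tag{12}$$

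**Exponential weights.** By (11), $|\lambda G_k(e)|\le1$ on $\mathcal E_k$. Since $e^u\le1+u+u^2$ for $|u|\le1$, episode $k$ multiplies the total weight of the surviving arms by at most $\exp(\lambda\mathbb E_{q_k}G_k+\lambda^2\mathbb E_{q_k}G_k^2)$. Removing arms only lowers this total, and $e^*$ survives while $\mathcal G_k$ holds. Thus
$${\sum}'\big(G_k(e^*)-\mathbb E_{q_k}G_k\big)\le\frac{\log|\mathcal E|}\lambda+\lambda{\sum}'\mathbb E_{q_k}G_k^2.\tag{13}$$
Again by (11),
$$\mathbb E_{q_k}G_k^2\le2\,\mathbb E_{q_k}(\phi_e^\top\Sigma_k^+\phi_{e_k})^2+2\lambda^2\,\mathbb E_{q_k}\|\phi_e\|_k^4\le4\|\phi_{e_k}\|_k^2+2\lambda d.$$
Its conditional expectation is at most $6d$.

**Conclusion.** Combining (9), (10), (12) and (13) gives
$$\frac{\mathrm{Reg}(K)}H\le K_0+6+\frac{\log|\mathcal E|}\lambda+13\lambda dK+\frac{3(K\epsilon^2+\Lambda)}\lambda+K\epsilon.$$
Now substitute $\lambda=K^{-1/2}$, $K_0\le2N^D\sqrt K$ and $\epsilon\le\kappa/\sqrt K$. The right side is at most
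$$\big(15N^D+6+3MN^2\iota+3\Lambda+\kappa+3\kappa^2\big)\sqrt K\le4\kappa^2\sqrt K.\qquad∎$$

## Appendix D: Proof of the Lower Bound (Proposition 3.3)

The contexts are the vectors $\sigma\in\{\pm1\}^{H-1}$. Fix an action sequence $a^*$ and let $\delta=\frac1{16}\sqrt{A^H/K}$. The rewards are as follows.

- At time $t<H$, action $a_t^*$ pays $(1+\sigma_t)/2$.
- At time $H$, action $a_H^*$ pays a Bernoulli reward with mean $\frac12+\delta\prod_t\sigma_t$.
- All other actions pay fair coin flips.

Given the history, every reward is a fair coin flip, except the last reward of an episode that plays all of $a^*$. A policy therefore has value at most $H/2+\delta\,\mathbb P(\text{play }a^*)$. The policy that follows $a^*$ until time $H-1$, and plays $a_H^*$ exactly when $\prod_t\sigma_t=1$, has value $H/2+\delta/2$.

Run the algorithm in the environment where all rewards are fair coin flips. Choose $a^*$ so that the expected number of episodes playing it is at most $K/A^H$. The KL divergence from this environment to the one built from $a^*$, over the whole interaction, is at most $4\delta^2K/A^H=1/64$.

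By Pinsker's inequality, the expected number of episodes playing $a^*$ in the second environment is at most $K/4+K/8$. The regret there is at least $\delta K/8=\sqrt{A^HK}/128$. ∎

## Appendix E: Proof of Theorem 3.4

A set *splits* a triple if it contains one or two of the triple's elements. We use the following result [17]. For some constant $\gamma_0\in(0,1)$, it is NP-hard to distinguish families of triples that can all be split by one set from families in which every set leaves at least a $\gamma_0$ fraction unsplit. Put $\epsilon_0=\gamma_0/400$.

**The graph.** Given a family of triples, create a vertex $o$. For each element $v$, create vertices $v,\bar v$ and the triangle $\{o,v,\bar v\}$. For each triple $\{v_1,v_2,v_3\}$, consider the two lists $(\ell_1,\ell_2,\ell_3)=(v_1,v_2,v_3)$ and $(\bar v_1,\bar v_2,\bar v_3)$. For each list, add a new triangle $\{f_1,f_2,f_3\}$ and the three edges $f_i\ell_i$.

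A set that splits all triples gives a proper 3-coloring. Give $o$ color 3, and give $v,\bar v$ colors 1 and 2 according to whether $v$ is in the set. Each list then has some $\ell_i$ of color 1 and some $\ell_j$ of color 2. Give $f_i$ color 2, $f_j$ color 1, and the remaining vertex color 3.

**The RM-MDP.** Fix a proper 3-coloring, and take the three colors as contexts. The actions are the vertices.

1. At time 1, action $u$ pays 1 exactly when $u$ has the color of the context. It leads to state $u$.
2. At time 2, action $u'$ pays 0. It leads to state $u'$ if $uu'$ is an edge, and to state $u$ otherwise.
3. At time 3, every action pays 1 exactly when the current state has the color of the context.

The first reward equals 1 with probability $1/3$. If the state did not change, the third reward equals the first. If an edge was crossed, the third reward is 0 when the first is 1, and is a fair coin flip otherwise. This law does not depend on the coloring, so we can simulate the environment from the graph alone.

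**Decoding.** Suppose the algorithm outputs an $\epsilon_0$-accurate model. Draw one context from that model, and then draw all of its rewards independently. Let $X_u$ be the reward of action $u$ at time 1. Let $X'_u$ be the reward of a fixed action in state $u$ at time 3.

Accuracy under fixed action sequences gives, for every vertex $u$ and edge $uu'$,
$$\big|\mathbb P(X_u=1)-\tfrac13\big|\le\epsilon_0,\qquad\mathbb P(X_u\ne X'_u)\le\epsilon_0,\qquad\mathbb P(X_u=X'_{u'}=1)\le\epsilon_0.$$
Call $u$ *on* if $X_u=1$. An edge has both ends on with probability at most $2\epsilon_0$. By the Bonferroni inequality, a triangle has no vertex on with probability at most $3\epsilon_0+6\epsilon_0=9\epsilon_0$.

Each triple involves five triangles and six edges $f_i\ell_i$. Except with probability $57\epsilon_0$, each of these triangles has a vertex on and none of these edges has both ends on. In that case some $v_i$ is off and some $\bar v_j$ is off. If $o$ is also off, then $v_j$ is on, so the set $\{v:X_v=1\}$ splits the triple.

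By Markov's inequality, with probability at least
$$\tfrac23-\epsilon_0-57\epsilon_0/\gamma_0\ge\tfrac12,$$
the vertex $o$ is off and this set leaves less than a $\gamma_0$ fraction of the triples unsplit.

To decide the gap problem, run the algorithm on the simulated environment for its allotted time, and decode its output. Accept if the decoded set leaves less than a $\gamma_0$ fraction unsplit. This procedure never accepts a negative instance, and it accepts a positive instance with probability at least $1/3$. Hence NP = RP. ∎
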